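# A Short Proof of Near-Optimality for Goal Representations in Hierarchical Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Nachum, Gu, Lee & Levine (2019), which bounds the return lost by a hierarchical policy that communicates goals through a learned representation. The original proof converts the representation objective into total variation estimates and propagates them through a perturbation analysis of state visitation frequencies. We show that this analysis can be skipped. Stop the process at a geometric time, and record only the decision states and the final state. The representation objective is then exactly the expected log-likelihood ratio that each high-level decision adds to the record, so the theorem follows from a geometric series and Pinsker's inequality. The proof covers every time scale $c$ and every class of low-level policies. It also improves the bound by the factor $\frac12\sqrt{1-\gamma^c}$.

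## 1 Introduction

Goal-conditioned hierarchies are a standard approach to long-horizon reinforcement learning (RL): one policy sets a goal every $c$ steps, and another pursues it (Dayan & Hinton, 1993; Vezhnevets et al., 2017; Nachum et al., 2018). Goals are usually points in a compressed representation of the state space. Compression makes the higher-level problem smaller, but it may leave some useful behavior with no goal that elicits it.

Nachum et al. (2019) showed how to control this loss. If a representation induces an accurate energy-based model of future states, and the lower level maximizes a matching reward, then the best hierarchical policy is nearly optimal. This is their Claim 4, which they single out as their main result. Its proof has two stages. One turns Kullback–Leibler (KL) bounds into total variation bounds, for each state and each offset $k\le c$. The other, their Theorem 3, follows those errors through the resolvent operators that define the visitation frequencies.

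We replace both stages by the computation of one likelihood ratio. The starting point is that the weights in the theorem, once normalized, are the distribution of a geometric time truncated at $c$. This points to a thinned and stopped trajectory, which we call the *record*, along which the representation objective simply adds up. The records of the optimal policy and of its hierarchical imitation are both close to that of a single Markov chain, and hence to each other.

The argument proves the full statement with a smaller constant, and it uses no result of the original paper. It appears in its entirety in Appendix A.

## 2 Framework

We work in the setting of Nachum et al. (2019). An MDP has states $S$, actions $A$, discount $\gamma\in(0,1)$, and a reward $R:S\to\mathbb R$ with $|R|\le R_{max}$. Fix $c\ge1$ and any class $\Pi$ of $c$-step policies, which may be stochastic, non-stationary, open-loop or closed-loop. For $\pi\in\Pi$ and $1\le k\le c$, let $P^k_\pi(\cdot|s)$ be the law of the state reached from $s$ after $k$ steps of $\pi$.

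A representation is a map $f:S\to G=\mathbb R^d$, and $D\ge0$ is a distance function on $G$. The lower level is a map $\Psi:S\times G\to\Pi$. At times $t=0,c,2c,\dots$ the higher level picks a goal $g$, and the agent runs $\Psi(s_t,g)$ for $c$ steps.

We keep the standing conventions of that paper. Maps are measurable, the optimizers we name exist, and optimal higher-level policies are taken to be stationary and deterministic. Distributions inside logarithms are densities with respect to a fixed base measure.

We write $D_{\mathrm{TV}}(P\|Q)=\frac12\|P-Q\|_1$. The only result we import is Pinsker's inequality: $\|P-Q\|_1\le\sqrt{2D_{\mathrm{KL}}(P\|Q)}$ for any two probability measures on the same space (Tsybakov, 2009, Lemma 2.5).

## 3 Sub-Optimality of a Hierarchy

A *selector* is a map $\sigma:S\to\Pi$. It acts by running $\sigma(s_t)$ for $c$ steps at each $t=0,c,2c,\dots$, and its value is $V^\sigma(s_0)=\mathbb E\sum_{t\ge0}\gamma^tR(s_t)$. Let $V^*$ be the optimal value over all selectors. Let $V^*_\Psi$ be the optimal value over those of the form $s\mapsto\Psi(s,g(s))$. The quantity to be bounded is

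$$\mathrm{SubOpt}(\Psi)=\sup_{s\in S}\ \big(V^*(s)-V^*_\Psi(s)\big).$$

The bounds involve an *inverse goal model* $\varphi:S\times\Pi\to G$, which proposes a goal for each desired behavior. Together with $f$ and a prior distribution $\rho$ on $S$, it defines a predictive distribution

$$K(x|s,\pi)\ \propto\ \rho(x)\exp\big(-D(f(x),\varphi(s,\pi))\big).$$

## 4 One Likelihood Ratio Bounds the Sub-Optimality

The four statements below carry the numbers and hypotheses of their counterparts in Nachum et al. (2019). There, each concludes that $\mathrm{SubOpt}(\Psi)\le C\epsilon$. In the two claims we obtain the smaller constant $C'$, where

$$C=\frac{2\gamma R_{max}}{(1-\gamma)(1-\gamma^c)},\qquad C'=\frac{\gamma R_{max}}{(1-\gamma)\sqrt{1-\gamma^c}}=\tfrac12\sqrt{1-\gamma^c}\;C .$$

### 4.1 One Step per Goal ($c=1$)

The idea is easiest to see when $c=1$ and $\Pi=A$. Write $P(\cdot|s,a)$ for the transition kernel.

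**Theorem 1.** *If $D_{\mathrm{TV}}\big(P(\cdot|s,a)\,\|\,P(\cdot|s,\Psi(s,\varphi(s,a)))\big)\le\epsilon$ for all $s,a$, then $\mathrm{SubOpt}(\Psi)\le C\epsilon$.*

**Claim 2.** *Suppose that $D_{\mathrm{KL}}\big(P(\cdot|s,a)\,\|\,K(\cdot|s,a)\big)\le\epsilon^2/8$ for all $s,a$, and that*

$$\Psi(s,g)\in\arg\max_{a\in A}\ \mathbb E_{x\sim P(\cdot|s,a)}\big[-D(f(x),g)+\log\rho(x)-\log P(x|s,a)\big].$$

*Then $\mathrm{SubOpt}(\Psi)\le C'\epsilon\le C\epsilon$.*

*Proof.* These are special cases of Theorem 3 and Claim 4, proved in Appendices B and A respectively.

To see why Claim 2 holds, let $a^*(s)$ be an optimal action and view $K(\cdot|s,a^*(s))$ as the kernel of a Markov chain. Each step of the optimal policy has KL divergence at most $\epsilon^2/8$ from this kernel. Given the goal $\varphi(s,a^*(s))$, the lower level minimizes that same divergence, so it does at least as well. KL divergence adds along a trajectory, and discounting amounts to stopping after $1/(1-\gamma)$ steps on average. Both stopped trajectories are therefore close in law to that of the chain.

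### 4.2 Many Steps per Goal ($c\ge1$) and Arbitrary Policy Classes

The general statements use weights $w_k=1$ for $k<c$ and $w_c=(1-\gamma)^{-1}$. Their discounted sum $\overline w=\sum_{k=1}^c\gamma^{k-1}w_k$ equals $(1-\gamma)^{-1}$. Thus $C$ is the original constant $\frac{2\gamma}{1-\gamma^c}R_{max}\overline w$, and the normalized weights are

$$p_k=\frac{\gamma^{k-1}w_k}{\overline w}=\begin{cases}(1-\gamma)\gamma^{k-1},&k<c,\\ \gamma^{c-1},&k=c.\end{cases}\tag{1}$$

**Theorem 3.** *Suppose that for all $s\in S$ and $\pi\in\Pi$,*

$$\sum_{k=1}^c p_k\,D_{\mathrm{TV}}\big(P^k_\pi(\cdot|s)\,\|\,P^k_{\Psi(s,\varphi(s,\pi))}(\cdot|s)\big)\le\epsilon.\tag{2}$$

*Then $\mathrm{SubOpt}(\Psi)\le C\epsilon$.*

**Claim 4 (main result).** *Suppose that for all $s\in S$ and $\pi\in\Pi$,*

$$\sum_{k=1}^c p_k\,D_{\mathrm{KL}}\big(P^k_\pi(\cdot|s)\,\|\,K(\cdot|s,\pi)\big)\le\epsilon^2/8,\tag{3}$$

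*and that the lower level satisfies*

$$\Psi(s,g)\in\arg\max_{\pi\in\Pi}\ \sum_{k=1}^c p_k\,\mathbb E_{x\sim P^k_\pi(\cdot|s)}\big[-D(f(x),g)+\log\rho(x)-\log P^k_\pi(x|s)\big].\tag{4}$$

*Then $\mathrm{SubOpt}(\Psi)\le C'\epsilon\le C\epsilon$.*

For $c>1$ we cannot compare whole trajectories, because Equation 3 constrains only the marginal law of each state within a block. For example, on a one-bit state space, "randomize, then keep" and "randomize, then flip" have the same marginals but share no trajectory.

The remedy is to look at just one state per block. If the process survives the block, we look at its last state, which determines the future. If it is stopped inside the block, we look at the stopping state, which determines the payoff. The offset we look at then has exactly the law $p$. So the left side of Equation 3 is the expected KL cost of one block, and the expected number of blocks is $1/(1-\gamma^c)$.

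Claim 4 no longer depends on Theorem 3. We prove that theorem as well, since the same construction gives it in a few lines. Appendix C shows that the constant $C'$ has the right order when $c=1$.

## 5 Related Work

The closest work is Nachum et al. (2019), whose proof of Claim 4 is the only earlier one we know of. The statements are theirs. So are the two observations with which Appendix A begins: one should imitate the optimal policy through $\varphi$, and Equation 4 is a KL minimization. They too use Pinsker's inequality and a triangle inequality through $K$, at each state and offset. Postponing that step to the end removes their Jensen step and their whole visitation-frequency analysis, which is modeled on Achiam et al. (2017). That analysis consists of a decomposition into errors within and across blocks, a resolvent identity, and two operator-norm estimates.

Theorem 3 is a relative of the simulation lemma (Kearns & Singh, 2002). Lobel & Parr (2024) review the usual proof of that lemma by Bellman recursion and give a tight version. Related bounds for hierarchies appear in Abel et al. (2020) and Zhang et al. (2021). A Bellman recursion could also shorten the original proof of Theorem 3. As a route to Claim 4, however, it would keep both stages, and the factor $1/(1-\gamma^c)$ where we obtain its square root.

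Our tools are standard. Reading a discount as a geometric lifetime is textbook material (Puterman, 1994, Section 5.3), and so is the hybrid argument of Appendix B. Divergences between trajectory laws are widely used in imitation learning (Ke et al., 2019; Foster et al., 2024). In particular, Tiapkin et al. (2023, Appendix B.6.1) and Li et al. (2025) apply the KL chain rule before Pinsker's inequality to flat, finite-horizon policies, which gives the same square-root saving. Those arguments need control of each step conditional on the past, which Equation 3 does not provide. What we add is the record, on which the chain rule does apply and reproduces the weights $w_k$ exactly.

## 6 Conclusion

We have given a direct proof of the near-optimality guarantee for goal representations. The representation objective is the KL cost per decision of a randomly stopped record, and the return is determined by the expected reward at that record's last state. This view explains the weights in the objective, removes the intermediate theorem, and improves the dependence on the horizon.

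## A Proof of Claim 4 (and Hence Claim 2)

Fix $s_0$. Let $\sigma$ be an optimal selector and put $\tilde\sigma(s)=\Psi(s,\varphi(s,\sigma(s)))$. Since $V^{\tilde\sigma}\le V^*_\Psi$, it suffices to bound $V^\sigma(s_0)-V^{\tilde\sigma}(s_0)$. Write $P^k$ and $\tilde P^k$ for the $k$-step kernels of the two selectors, and $K(\cdot|s)$ for $K(\cdot|s,\sigma(s))$.

**Both selectors are close to $K$.** At $g=\varphi(s,\sigma(s))$, the objective in Equation 4 equals $\log Z-\sum_kp_kD_{\mathrm{KL}}(P^k_\pi(\cdot|s)\|K(\cdot|s))$. Here $Z\in(0,1]$ is the normalizer of $K(\cdot|s)$, which does not depend on the candidate $\pi$. The maximizer $\tilde\sigma(s)$ does at least as well as $\sigma(s)$, so Equation 3 gives, for every $s$,

$$\sum_kp_kD_{\mathrm{KL}}\big(\tilde P^k(\cdot|s)\|K(\cdot|s)\big)\le\sum_kp_kD_{\mathrm{KL}}\big(P^k(\cdot|s)\|K(\cdot|s)\big)\le\epsilon^2/8.\tag{5}$$

**The record.** Independently of the trajectory, draw $\tau\ge1$ with $\Pr(\tau=t)=(1-\gamma)\gamma^{t-1}$. The multiples of $c$ cut $[0,\tau]$ into $N=\lceil\tau/c\rceil$ pieces, of lengths $k_i=\min(c,\tau-ic)$ for $0\le i<N$. Let $x_i=s_{\min(ic,\tau)}$. The *record* is $(\tau,x_1,\dots,x_N)$. Call its law $\mathbb P$ under $\sigma$ and $\tilde{\mathbb P}$ under $\tilde\sigma$.

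Since $x_N=s_\tau$, the value of either selector is $R(s_0)+\frac{\gamma}{1-\gamma}\mathbb E\,R(x_N)$. Hence

$$V^\sigma(s_0)-V^{\tilde\sigma}(s_0)\le\frac{\gamma R_{max}}{1-\gamma}\,\|\mathbb P-\tilde{\mathbb P}\|_1.\tag{6}$$

The event $\{i<N,\ k_i=k\}$ is $\{\tau=ic+k\}$ if $k<c$, and $\{\tau\ge ic+c\}$ if $k=c$. By Equation 1 its probability is $\gamma^{ic}p_k$ in both cases. It is independent of the trajectory, and on it $x_i=s_{ic}$. So under either selector, for any functions $h_1,\dots,h_c\ge0$,

$$\mathbb E\sum_{i<N}h_{k_i}(x_i)=\sum_{i\ge0}\gamma^{ic}\,\mathbb E\sum_kp_kh_k(s_{ic})\le\frac{\sup_s\sum_kp_kh_k(s)}{1-\gamma^c}.\tag{7}$$

**The likelihood ratio.** Under $\mathbb P$, given $\tau$, the recorded states have density $\prod_{i<N}P^{k_i}(x_{i+1}|x_i)$. Let $\mathbb Q$ be the law with the same distribution of $\tau$ and with conditional density $\prod_{i<N}K(x_{i+1}|x_i)$. Then

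$$D_{\mathrm{KL}}(\mathbb P\|\mathbb Q)=\mathbb E\sum_{i<N}\log\frac{P^{k_i}(x_{i+1}|x_i)}{K(x_{i+1}|x_i)}=\mathbb E\sum_{i<N}D_{\mathrm{KL}}\big(P^{k_i}(\cdot|x_i)\|K(\cdot|x_i)\big)\le\frac{\epsilon^2}{8(1-\gamma^c)},$$

where the inequality is Equations 5 and 7. (The second equality conditions each term on $\tau$ and $x_i$. This is valid because each term's negative part has conditional mean at most $1$, by $\log u\le u$, and $\mathbb EN<\infty$.)

The same computation applies to $\tilde{\mathbb P}$, with the same $\mathbb Q$. By Pinsker's inequality,

$$\|\mathbb P-\tilde{\mathbb P}\|_1\le\|\mathbb P-\mathbb Q\|_1+\|\tilde{\mathbb P}-\mathbb Q\|_1\le\frac{\epsilon}{\sqrt{1-\gamma^c}}.$$

Equation 6 now gives $V^\sigma(s_0)-V^{\tilde\sigma}(s_0)\le C'\epsilon$. ∎

*Remark.* For the original constant $C$, an elementary and well-known substitute for Pinsker's inequality is enough. From $\log u\ge2(1-u^{-1/2})$ we get $D_{\mathrm{KL}}(P\|Q)\ge\|\sqrt P-\sqrt Q\|_2^2$, and Cauchy–Schwarz gives $\|P-Q\|_1\le2\|\sqrt P-\sqrt Q\|_2$. Using these in the last step yields the bound $\sqrt2\,C'\epsilon\le C\epsilon$.

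## B Proof of Theorem 3 (and Hence Theorem 1)

Define $\sigma$, $\tilde\sigma$ and the record as in Appendix A. Equations 6 and 7 hold for any $\Psi$. Put $h_k(s)=\|P^k(\cdot|s)-\tilde P^k(\cdot|s)\|_1$, so that $\sum_kp_kh_k(s)\le2\epsilon$ by Equation 2.

Given $\tau$, let $H_i$ be the law of the record when its first $i$ transitions follow $\sigma$ and the rest follow $\tilde\sigma$. The laws $H_i$ and $H_{i+1}$ use the same kernels except in the transition out of $x_i$. Thus $\|H_{i+1}-H_i\|_1\le\mathbb E_{\mathbb P}[h_{k_i}(x_i)\mid\tau]$. Sum over $i<N$, average over $\tau$, and apply Equation 7 to get

$$\|\mathbb P-\tilde{\mathbb P}\|_1\le\mathbb E_{\mathbb P}\sum_{i<N}h_{k_i}(x_i)\le\frac{2\epsilon}{1-\gamma^c}.$$

Equation 6 gives $\mathrm{SubOpt}(\Psi)\le C\epsilon$. ∎

## C Sharpness of the Constant ($c=1$)

This example is not needed for the proofs. It shows that, for every $\gamma$, the constant $C'=\gamma R_{max}(1-\gamma)^{-3/2}$ in Claim 2 is within a factor $6$ of the best possible.

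Take five states $o,u_\pm,v_\pm$, with $R(o)=0$ and $R(u_\pm)=R(v_\pm)=\pm1$. Both $u_\pm$ and $v_\pm$ always move to $v_\pm$. There are two actions, and each stays at $o$ with probability $\gamma$. The *fair* action moves from $o$ to $u_\pm$ with probability $(1-\gamma)/2$ each. The *biased* action does so with probabilities $(1-\gamma)(1\pm\eta)/2$, where $0<\eta<1$. Let $\rho$ be uniform, let $D(y,g)=|y-g|$ on $\mathbb R$, and set

$$f(o)=0,\qquad f(u_\pm)=L,\qquad f(v_+)=2L,\qquad f(v_-)=3L.$$

For every goal, the two actions at $o$ have the same expected distance, and the fair one has larger entropy. So $\Psi$ always picks the fair action there, and $V^*_\Psi(o)=0$. The biased action earns $\sum_{t\ge1}\eta\gamma^{2t-1}=\gamma\eta/(1-\gamma^2)$.

For both actions, let $\varphi=f(v_\pm)$ at $u_\pm$ and $v_\pm$, and let $\varphi=\frac12\big(L-\log\frac{2\gamma}{1-\gamma}\big)$ at $o$. As $L\to\infty$, $K$ tends to the fair transition law at $o$ and to the true transition law elsewhere. By Jensen's inequality, the KL divergence of the biased law from the fair one is at most $\log(1+(1-\gamma)\eta^2)<(1-\gamma)\eta^2$. For large $L$, the hypothesis of Claim 2 therefore holds with $\epsilon=\eta\sqrt{8(1-\gamma)}$, while

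$$\mathrm{SubOpt}(\Psi)\ge\frac{\gamma\eta}{1-\gamma^2}=\frac{C'\epsilon}{\sqrt8\,(1+\gamma)}>\frac{C'\epsilon}{6}.$$
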